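# Operator Cheeger Inequalities for Constrained Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ and $H$ be weighted graphs with the same $n$ vertices and the same degrees, with self-loops allowed, and let $\Phi$ be the minimum ratio between the weight of a cut in $G$ and its weight in $H$. We ask which inequalities between the Laplacians $\Delta^G$ and $\Delta^H$, as operators, follow from the cuts. For every continuous non-decreasing $f\ge 0$ we determine, up to an absolute factor, the largest $g\ge0$ such that $g(\Phi\Delta^H)\preceq f(\Delta^G)$ for all pairs. For operator monotone $f$ and linear $g$ we find the exact constant for every $n$. In particular, the best constant in $\Phi\Delta^H\preceq C\sqrt{\Delta^G}$ is $\frac{2\sqrt2}{\pi}\ln n+O(1)$. When all cuts of $G$ and $\Phi H$ agree up to a factor $1-\varepsilon$, we prove that the Laplacians agree up to a factor $1\pm O(\sqrt\eta)$ if $\eta=\varepsilon\min\{n,\sqrt{2/\lambda_2(\Delta^G)}\}\le1$, and that their fourth roots are always within $O(\sqrt\varepsilon)$ in norm. Both bounds have the optimal order in the worst case.

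## 1. Introduction

Spectral clustering replaces a search over the cuts of a graph by an eigenvalue computation, and the Cheeger inequality measures what this replacement loses. In constrained clustering the input has two parts: a graph $G$ of MUST-LINK constraints and a graph $H$ of CANNOT-LINK constraints on a common vertex set $V$. Writing $w_G(S)$ for the weight of the edges of $G$ that leave $S$, the objective and its spectral relaxation are

$$\Phi^G_H=\min_{S:\,w_H(S)>0}\frac{w_G(S)}{w_H(S)},\qquad \lambda_2(\Delta^G_H)=\min_{x:\,\langle x,\Delta^Hx\rangle>0}\frac{\langle x,\Delta^Gx\rangle}{\langle x,\Delta^Hx\rangle}.$$

Fabila Carrasco & Sun (2025) equalise the degrees of the two graphs with self-loops, and prove that

$$\Phi^G_H\le 4\sqrt{\lambda_2(\Delta^G_H)/\lambda_2(\Delta^H)}.\tag{1}$$

We assume equal degrees throughout. The two Laplacians then act on the same Hilbert space, so they can be compared as operators. When $H$ is the complete graph with weights proportional to products of degrees, $\Delta^H$ is the projection orthogonal to the constants, and the classical Cheeger inequality reads

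$$\Phi^G_H\,\Delta^H\preceq C\sqrt{\Delta^G}.\tag{2}$$

Unlike (1), this statement is meaningful for every $H$, including the disconnected graphs that a few CANNOT-LINK constraints produce. In this paper we ask whether (2) holds for every pair and, more generally, *which operator inequalities follow from the cuts*.

The answer is given by a harmonic mean. For a continuous non-decreasing $f\ge0$, define

$$\widehat f(t)=\left(\int_0^1\frac{du}{f(t^2u^2)}\right)^{-1},\tag{3}$$

with $\widehat f(t)=0$ if the integral is infinite. We prove that

$$\widehat f\big(\Phi^G_H\Delta^H\big)\preceq 4f\big(\Delta^G\big),$$

and that every non-negative function that can replace $\widehat f/4$ for all pairs is at most $5\widehat f$ on $[0,2]$. Hence (2) fails for every absolute constant $C$. It becomes true, with a constant depending only on $p$, when both operators are raised to a power $p\in(0,1)$.

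**Related work.** Besides (1), generalised Cheeger inequalities are studied by Cucuringu et al. (2016), Koutis et al. (2023) and Hua et al. (2025). These concern a single eigenvalue. For example, Koutis et al. bound $\Phi^G_H/\lambda_2(\Delta^G_H)$ by a constant over the conductance of $G$. Trevisan (2013) showed that $\lambda_2(\Delta^G_H)$ can tend to zero while the normalised cut ratio stays constant. Koutis & Le (2019) raise the spectrum by replacing $G$ with a different graph that has similar cuts, at a polylogarithmic loss, and Anari & Oveis Gharan (2015) use a related modification to reduce effective resistances. We keep $G$ and apply a function to its Laplacian.

Passing from a multiplicative inequality such as (9) below to fractional powers is a classical use of interpolation (Lions & Peetre, 1964). Bendikov & Saloff-Coste (2012) use comparisons of this kind for random walks on groups. Lyons & Oveis Gharan (2018) bound the spectral measure at a vertex, and (10) below is an operator inequality in the same spirit. To our knowledge, the classification and the exact constants for pairs of graphs are new.

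Our work also relates to sparsification. Spielman & Teng (2011) observed that a good cut approximation can be a poor spectral approximation, and Chen et al. (2022) separated the two notions for the clique. Bilu & Linial (2006) derive additive spectral bounds from a different hypothesis, namely discrepancy $O(\varepsilon\sqrt{|S||T|})$ between disjoint sets $S,T$. The bound (1) and that of Koutis et al. do not improve as the cuts of $G$ and $H$ approach each other, whereas our Theorem 3.6 does.

**Contribution.** For graphs with equal degrees, with self-loops allowed, we prove three results.

- Theorem 3.2 classifies the inequalities $g(\Phi^G_H\Delta^H)\preceq f(\Delta^G)$ up to a factor $20$, for $g\ge0$ and continuous non-decreasing $f\ge0$.
- Theorem 3.4 gives the exact constant for linear $g$, operator monotone $f$ and every $n$. The extremal pair is always a path together with one constraint joining its ends.
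- Theorem 3.6 treats graphs whose cuts agree up to a factor $1-\varepsilon$. Their Laplacians agree up to a factor $1\pm o(1)$ when $\varepsilon=o(\max\{1/n,\sqrt{\lambda_2(\Delta^G)}\})$, and this threshold is optimal in the worst case. Their fourth roots are $O(\sqrt\varepsilon)$-close for every $n$ and every spectral gap.

## 2. Background & Preliminaries

The graphs $G$ and $H$ are undirected, have non-negative weights, and share a set $V$ of $n\ge2$ vertices. Each has at least one edge that is not a self-loop. Both have the same positive degrees $\deg(v)$, to which self-loops contribute.

**The Laplacian.** We use the inner product $\langle x,y\rangle=\sum_v\deg(v)x_vy_v$. The Laplacian $\Delta^G$ is the self-adjoint operator with

$$\langle x,\Delta^Gx\rangle=\sum_{u\sim_Gv}w_{uv}(x_u-x_v)^2,$$

where sums over edges omit self-loops. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$. We abbreviate

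$$\Phi=\Phi^G_H,\qquad A=\Phi\,\Delta^H,\qquad B=\Delta^G.$$

Applying $\Phi w_H(S)\le w_G(S)$ to singletons gives $0\preceq A\preceq 2I$. Integrating the same inequality over the level sets of any $\psi:V\to\mathbb R$ gives

$$\Phi\sum_{u\sim_Hv}w_{uv}|\psi_u-\psi_v|\le\sum_{u\sim_Gv}w_{uv}|\psi_u-\psi_v|.\tag{4}$$

Equal degrees are only a normalisation. Given any $H$ with $\Phi>0$, we may delete its self-loops, multiply its weights by $\Phi$, and add self-loops to reach the degrees of $G$.

**The Loewner Order.** We write $X\preceq Y$ if $Y-X$ is positive semi-definite. For $X\succeq 0$ and positive definite $Y$, we use the following standard facts (Bhatia, 1997).

- $X\preceq CY$ if and only if $X^{1/2}Y^{-1}X^{1/2}\preceq CI$. If $X$ projects onto a unit vector $z$, this says that $\langle z,Y^{-1}z\rangle\le C$.
- If $X$ is invertible and $X\preceq Y$, then $Y^{-1}\preceq X^{-1}$.

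A function $f$ is *operator monotone* if $0\preceq X\preceq Y$ implies $f(X)\preceq f(Y)$. Examples are $t^b$ for $0<b\le1$. By Löwner's theorem, every continuous operator monotone $f:[0,\infty)\to(0,\infty)$ satisfies

$$\frac1{f(t)}=c+\int_{(0,\infty)}\frac{d\nu(s)}{t+s}\tag{5}$$

for some $c\ge0$ and some non-negative measure $\nu$ (Schilling et al., 2012, Theorems 7.3 and 12.17).

## 3. Inequalities & Analysis

In this section, we first compare $A$ with $B+sI$, and then combine these comparisons over all $s$. After that we treat graphs with nearly equal cuts, for which sweep sets no longer suffice. Section 4 contains the remaining lower bounds, and one proof is deferred to Appendix A.

### 3.1. Adding Negative Self-Loops to $G$

Fabila Carrasco & Sun (2025) place one negative self-loop on $H$. We place one at every vertex of $G$, with weight proportional to the degree. The quadratic form of the resulting signed Laplacian is $\langle x,(B+sI)x\rangle$ for some $s>0$.

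**Lemma 3.1.** *Let $s=\cosh\kappa-1$ with $\kappa>0$, and let $R_m(s)=2\tanh(m\kappa/2)/\sinh\kappa$. Then*

$$A\preceq R_{n-1}(s)\,(B+sI).$$

The usual Cheeger proof applies (4) to $\psi=x|x|$. With the refinement of Mohar (1989), this gives the limit of the lemma as $n\to\infty$. We add a correction to $\psi$ that makes the argument exact for every $n$.

*Proof.* Write $R_m=R_m(s)$, $\rho=e^\kappa$ and

$$q(a,b)=(a-b)^2+s(a^2+b^2)=(a^2+b^2)\cosh\kappa-2ab.$$

**Step 1.** We show that all reals $y_0,\dots,y_m$ satisfy

$$(y_m-y_0)^2\le R_m\sum_{k=1}^mq(y_{k-1},y_k),\tag{6}$$

and that $R_m$ is the best constant. Let $Q$ be the symmetric bilinear form of the sum on the right, and let $u_k=\sinh((k-m/2)\kappa)$. Since $u_{k-1}+u_{k+1}=2u_k\cosh\kappa$, the interior terms of $Q(u,y)$ cancel, leaving

$$Q(u,y)=\sinh\kappa\,\cosh(m\kappa/2)\,(y_m-y_0).$$

The Cauchy–Schwarz inequality $Q(u,y)^2\le Q(u,u)Q(y,y)$ is now (6), with equality at $y=u$.

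**Step 2.** Let $p(a)=a|a|\sinh\kappa$. For $a\le b$ define the *defect*

$$D(a,b)=\begin{cases}\rho^{-1}(b-\rho a)_+^2&\text{if }0\le a,\\ \rho^{-1}(a^2+b^2)+2|a|b&\text{if }a\le0\le b,\\ D(-b,-a)&\text{if }b\le0,\end{cases}$$

where $y_+=\max\{y,0\}$. The cases agree where they overlap. The difference $q(a,b)-p(b)+p(a)$ equals $\rho^{-1}(b-\rho a)^2$ in the first case and $D(a,b)$ in the second. Hence

$$p(b)-p(a)+D(a,b)\le q(a,b).\tag{7}$$

We call $(a,b)$ *tight* if equality holds. This is so when $a\le0\le b$, when $b\ge\rho a\ge0$, and when $a\le\rho b\le0$.

We claim that $D(a,b)+D(b,c)\le D(a,c)$ for $a\le b\le c$. By symmetry we assume $b\ge0$. If $a\ge0$, the claim follows by squaring

$$(b-\rho a)_++(c-\rho b)_+\le(c-\rho a)_+.$$

If $a<0$, then $D(a,c)-D(a,b)\ge\rho^{-1}(c^2-b^2)\ge\rho^{-1}(c-b)^2\ge D(b,c)$.

**Step 3.** Fix $x$, order the vertices so that $x_1\le\dots\le x_n$, and define

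$$\psi_j=p(x_j)+\sum_{k<j}D(x_k,x_{k+1}).$$

By (7) and the claim, $0\le\psi_j-\psi_i\le q(x_i,x_j)$ for all $i<j$.

**Step 4.** We prove that, for $i<j$ and $m=j-i$,

$$(x_j-x_i)^2\le R_m(\psi_j-\psi_i).\tag{8}$$

Write $y_0,\dots,y_m$ for $x_i,\dots,x_j$. It suffices to find $z_0\le\dots\le z_m$ with the same endpoints such that every pair $(z_{k-1},z_k)$ is tight and has defect at most $D(y_{k-1},y_k)$. Indeed, then $\psi_j-\psi_i\ge\sum_kq(z_{k-1},z_k)$, and (6) applies. Put $d_k=(y_k-\rho y_{k-1})_+$.

*Case 1: $y_0\ge0$.* If $y_m\le\rho^my_0$, then $y_m-y_0\le(y_m+y_0)\tanh(m\kappa/2)$. In this case (8) follows directly from $\psi_j-\psi_i\ge(y_m^2-y_0^2)\sinh\kappa$. Otherwise, set $z_0=y_0$ and $z_k=\rho z_{k-1}+td_k$. At $t=0$ we have $z_m<y_m$, and at $t=1$ induction gives $z_k\ge y_k$ for all $k$. So some $t\in[0,1]$ gives $z_m=y_m$. All pairs are tight, and each defect is multiplied by $t^2$.

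*Case 2: $y_m\le0$.* This is the mirror image of Case 1.

*Case 3: $y_0<0<y_m$.* Choose $h$ with $y_{h-1}<0\le y_h$. Set $z_h=ty_h$ and $z_k=\rho z_{k-1}+td_k$ for $k>h$. As before, some $t\in[0,1]$ gives $z_m=y_m$. Define $z_{h-1},\dots,z_0$ by the mirror construction, with its own parameter. The middle pair is tight, and its defect has not increased because $|z_{h-1}|\le|y_{h-1}|$ and $z_h\le y_h$.

**Step 5.** Since $R_m\le R_{n-1}$, combining (8), (4) and Step 3 gives

$$\langle x,Ax\rangle\le R_{n-1}\sum_{u\sim_Gv}w_{uv}\,q(x_u,x_v)\le R_{n-1}\langle x,(B+sI)x\rangle.\qquad\square$$

We have $R_m(s)\le2/\sqrt{s(s+2)}\le\sqrt{2/s}$. Optimising over $s$ for a fixed $x$ gives

$$\langle x,Ax\rangle^2\le8\,\langle x,Bx\rangle\langle x,x\rangle.\tag{9}$$

This is the inequality behind (1), and it gives (1) with $\sqrt8$ in place of $4$.

### 3.2. A Cheeger-type Inequality for Every Function

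Our first main result is as follows.

**Theorem 3.2.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and let $\widehat f$ be as in (3).*

*(a) Every pair $G,H$ with equal degrees satisfies $\widehat f(\Phi\Delta^H)\preceq4f(\Delta^G)$.*

*(b) If $g:[0,2]\to[0,\infty)$ satisfies $g(\Phi\Delta^H)\preceq f(\Delta^G)$ for every such pair, then $g\le5\widehat f$ on $[0,2]$.*

*Proof.* We prove (a) here and (b) in Section 4.1. Since $\widehat f\le\widehat{f+\xi}$ for $\xi>0$, it suffices to treat $f+\xi$ and let $\xi\to0$. We therefore assume that $f>0$.

**Step 1.** For $r>0$, Lemma 3.1 with $s=2r^2$ gives $rA\preceq B+2r^2I$, that is, $r(A+rI)\preceq B+3r^2I$. Let $\chi_r$ be the indicator function of $[0,r)$. Then

$$\chi_r(\sqrt B)\preceq4r^2(B+3r^2I)^{-1}\preceq4r(A+rI)^{-1}\preceq4\int_0^1\chi_r(uA)\,du.\tag{10}$$

The middle inequality holds because inversion reverses the order. The outer ones compare functions of a single operator, and the last uses $r/(t+r)\le\min\{1,r/t\}$. The comparison between the two ends of (10) is trivial for $r\in\{0,\infty\}$.

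**Step 2.** For $y>0$, the set $\{t\ge0:1/f(t^2)>y\}$ has the form $[0,r(y))$ with $r(y)\in[0,\infty]$. Thus $1/f(t^2)=\int_0^\infty\chi_{r(y)}(t)\,dy$. Integrating (10) over $y$ gives $f(B)^{-1}\preceq4\widehat f(A)^{-1}$. Inverting both sides proves (a). $\square$

**Corollary 3.3.** *For $0<b<1/2$, every pair with equal degrees satisfies*

$$(\Phi\Delta^H)^{2b}\preceq\frac4{1-2b}\,(\Delta^G)^b.$$

*For $a,b>0$, some constant $C$ makes $(\Phi\Delta^H)^a\preceq C(\Delta^G)^b$ true for all such pairs if and only if $b<1/2$ and $a\ge2b$.*

*Proof.* For $f(t)=t^b$ we have $\widehat f(t)=(1-2b)t^{2b}$ if $b<1/2$, and $\widehat f=0$ otherwise. Both claims follow from Theorem 3.2 and $A\preceq 2I$. $\square$

When the left-hand side is linear and $f$ is operator monotone, we can identify the worst pair of each size.

**Theorem 3.4.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous, operator monotone, and positive on $(0,\infty)$. The least $C$ such that $\Phi\Delta^H\preceq Cf(\Delta^G)$ for all $n$-vertex pairs with equal degrees is*

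$$C_n(f)=\frac2{n-1}\sum_{k=1}^{n-1}\frac1{f\left(1-\cos\frac{(2k-1)\pi}{n-1}\right)}.$$

*It is attained when $G$ is a path and the only edge of $H$, apart from self-loops, joins the ends of the path.*

*Proof.* Replacing $f$ by $f+\xi$ and letting $\xi\to0$, we assume that $f>0$. Put $\ell=n-1$.

**Step 1.** Let $G$ be the path on $\{0,\dots,\ell\}$ with unit weights. Let $H$ have a unit edge between $0$ and $\ell$, and self-loops at the other vertices. Then $\Phi=1$, and $A$ is twice the projection onto the unit vector $z=(\mathbf 1_0-\mathbf 1_\ell)/\sqrt2$. The least constant for this pair is therefore $2\langle z,f(B)^{-1}z\rangle$.

The eigenvectors of $B$ are $j\mapsto\cos(\pi kj/\ell)$ for $0\le k\le\ell$, with eigenvalues $1-\cos(\pi k/\ell)$. Their squared norms are $\ell$ for $0<k<\ell$ and $2\ell$ otherwise. Their inner products with $z$ are $\sqrt2$ for odd $k$ and $0$ for even $k$. Using the symmetry $k\leftrightarrow2\ell-k$, we obtain $2\langle z,f(B)^{-1}z\rangle=C_n(f)$. This proves the lower bound.

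**Step 2.** For $f_s(t)=t+s$, the inequality for this pair is exactly (6), so $C_n(f_s)=R_\ell(s)$. For an arbitrary pair, Lemma 3.1 now gives

$$A^{1/2}(B+sI)^{-1}A^{1/2}\preceq C_n(f_s)I.$$

The quantity $C_n(f)$ is linear in $1/f$, and equals $2$ for $f=1$. By (5) and $A\preceq2I$,

$$A^{1/2}f(B)^{-1}A^{1/2}\preceq\Big(2c+\int C_n(f_s)\,d\nu(s)\Big)I=C_n(f)I.\qquad\square$$

We can now say by how much (2) fails.

**Corollary 3.5.** *The best constant in (2) for $n$-vertex pairs with equal degrees is*

$$\frac{\sqrt2}{n-1}\sum_{k=1}^{n-1}\csc\frac{(2k-1)\pi}{2(n-1)}=\frac{2\sqrt2}\pi\ln n+O(1).$$

*If $\gamma=\lambda_2(\Delta^H)>0$, then (2) also holds with $C=4\ln(16/\gamma)$, and the order $\log(1/\gamma)$ is optimal as $\gamma\to0$.*

*Proof.* The first claim is Theorem 3.4 for $f(t)=\sqrt t$, together with $\csc y=1/y+O(1)$ on $(0,\pi/2]$.

For the second, assume that $\Phi>0$ and put $r=\Phi\gamma/\sqrt8$. Both $A$ and $B$ vanish on the constants, so we work on $\mathbf 1^\perp$. There the spectrum of $A$ lies in $[\Phi\gamma,2\Phi]$, and (9) gives $B\succeq r^2I$. Take $f(t)=\max\{\sqrt t,r\}$. Then $f(B)=\sqrt B$ on $\mathbf 1^\perp$, and $\widehat f(t)=t/(1+\ln(t/r))$ for $t\ge r$. Since $1+\ln(2\Phi/r)\le\ln(16/\gamma)$, Theorem 3.2 gives the bound.

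For optimality, replace $H$ by $(G+H)/2$ in the extremal pair. Then $\Phi=1$ and $\gamma=\Omega(n^{-2})$, while the constant needed in (2) is still at least $C_n(\sqrt{\cdot}\,)/2$. $\square$

### 3.3. Graphs with Nearly Equal Cuts

So far we have used only that $G$ dominates $\Phi H$ on cuts. We now use the cut ratio in both directions. Define

$$\varepsilon=1-\Phi^G_H\,\Phi^H_G\in[0,1].$$

This is the least number such that

$$(1-\varepsilon)\,w_G(S)\le\Phi\,w_H(S)\le w_G(S)\quad\text{for all }S\subseteq V.\tag{11}$$

**Theorem 3.6.** *Let $G$ and $H$ have equal degrees, and let $\eta=\varepsilon\min\{n,\sqrt{2/\lambda_2(\Delta^G)}\}$. Then*

*(a)* $\ (1-4\sqrt\eta)\,\Delta^G\preceq\Phi\Delta^H\preceq(1+4\sqrt\eta)^2\,\Delta^G$;

*(b)* $\ \big\|(\Phi\Delta^H)^{1/4}-(\Delta^G)^{1/4}\big\|\le C\sqrt\varepsilon$ *for an absolute constant $C$.*

In particular, $\Phi^G_H\le(1+4\sqrt\eta)^2\lambda_2(\Delta^G_H)$. Even at $\varepsilon=1$, this and the classical Cheeger inequality give the bound of Koutis et al. (2023) up to a constant factor.

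The proof approximates the quadratic form by a *signed* combination of cuts. Sweep sets enter with a positive sign, and sets lying between two thresholds enter with a negative sign.

**Lemma 3.7.** *For $x:V\to\mathbb R$, put $E_A=\langle x,Ax\rangle$, $E_B=\langle x,Bx\rangle$ and $N=\min\{nE_B,\sqrt{2E_B\langle x,x\rangle}\}$. For every $\theta\in(0,1)$,*

$$(1-\theta)^2E_A\le E_B+\frac{2\varepsilon}\theta N\qquad\text{and}\qquad(1-\theta)^2E_B\le E_A+\frac{2\varepsilon}\theta N.$$

*Proof.* Let $J=[\min x,\max x]$. We ignore the finitely many thresholds that are values of $x$.

**Step 1.** For $a\le b$ in $J$, let $L=\{x<a\}$, $M=\{a<x<b\}$ and $U=\{x>b\}$. Let $K_B(a,b)=K_B(b,a)$ be the weight of the edges of $G$ between $L$ and $U$, and define $K_A$ in the same way from $\Phi H$. Put $c(a)=K_B(a,a)$. We have

$$2K_B(a,b)=w_G(L)+w_G(U)-w_G(M),$$

and likewise for $K_A$. By (11), the error $e(S)=w_G(S)-\Phi w_H(S)$ lies in $[0,\varepsilon w_G(S)]$. Since $w_G(M)\le c(a)+c(b)$, both $e(L)+e(U)$ and $e(M)$ lie in $[0,\varepsilon(c(a)+c(b))]$. Hence

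$$|K_A(a,b)-K_B(a,b)|\le\frac\varepsilon2\big(c(a)+c(b)\big).\tag{12}$$

**Step 2.** Let $h:J\to[0,\infty)$ be a function such that $\{h<y\}$ has measure at most $y$ for every $y>0$. Define the symmetric set

$$\Omega=\big\{(a,b)\in J^2:\ \theta|a-b|\le\min\{h(a),h(b)\}\big\}.$$

Consider an edge whose endpoint values span an interval $T$ of length $d$. The set $T_0=\{a\in T:h(a)\ge\theta d\}$ has measure at least $(1-\theta)d$, and $T_0^2\subseteq\Omega$. So the area of $\Omega\cap T^2$ lies between $(1-\theta)^2d^2$ and $d^2$. Summing over the edges gives, for $X\in\{A,B\}$,

$$(1-\theta)^2E_X\le\iint_\Omega K_X\le E_X.$$

By (12) and the symmetry of $\Omega$,

$$\left|\iint_\Omega(K_A-K_B)\right|\le\varepsilon\iint_\Omega c(a)\,db\,da\le\frac{2\varepsilon}\theta\int_Jh(a)c(a)\,da.$$

**Step 3.** It remains to choose $h$ with $\int_Jhc\le N$. The function $h(a)=2|a|$ satisfies the condition of Step 2, and by Cauchy–Schwarz

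$$\int_Jhc\le\sum_{u\sim_Gv}w_{uv}|x_u-x_v|\,(|x_u|+|x_v|)\le\sqrt{2E_B\langle x,x\rangle}.$$

Alternatively, let $h(a)$ be $n$ times the length of the gap between consecutive values of $x$ that contains $a$. This satisfies the condition because there are fewer than $n$ gaps. An edge spanning gaps of lengths $d_1,\dots,d_k$ contributes $nw_{uv}\sum_id_i^2\le nw_{uv}(x_u-x_v)^2$. Hence $\int_Jhc\le nE_B$. $\square$

*Proof of Theorem 3.6.* If $\varepsilon=0$, letting $\theta\to0$ in Lemma 3.7 gives $A=B$. Otherwise put $y=\sqrt\eta$. It suffices to consider $x\perp\mathbf 1$, for which $\varepsilon N\le y^2E_B$.

The left inequality in (a) is trivial if $y\ge1/4$. If $y<1/4$, the choice $\theta=y$ gives

$$E_A\ge\big((1-y)^2-2y\big)E_B\ge(1-4y)E_B.$$

For the right inequality, the choice $\theta=y/(1+3y)$ gives

$$E_A\le\frac{(1+3y)^2(1+2y+6y^2)}{(1+2y)^2}E_B\le(1+4y)^2E_B,$$

because $1+8y+27y^2+54y^3+54y^4\le1+12y+52y^2+96y^3+64y^4$. Part (b) is proved in Appendix A. $\square$

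*Remark* 3.8. Let $G$ and $H$ be loopless graphs without isolated vertices that satisfy (11), with no assumption of equal degrees. Adding self-loops to $\Phi H$ to reach the degrees of $G$ multiplies each eigenvalue by a factor in $[1-\varepsilon,1]$. By (b) and Weyl's inequality, the ordinary normalised Laplacians satisfy

$$\big|\lambda_k(\Delta^G)^{1/4}-\lambda_k(\Delta^H)^{1/4}\big|=O(\sqrt\varepsilon)\quad\text{for every }k.$$

Thus a cut sparsifier of accuracy $\varepsilon$ preserves every eigenvalue $\lambda\gg\varepsilon^2$ up to a factor $1\pm o(1)$.

### 3.4. Practical Considerations

The proof of Lemma 3.1 applies (4) only to sweep sets of $x$, so it is constructive. Since $B+sI$ is positive definite, $H$ needs no modification. Let $G$ be connected, let $w_{\min}$ be its least positive edge weight, and let $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$.

---

**Algorithm 1** Clustering with Negative Self-Loops on $G$

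**Input:** graphs $G$ and $H$ with equal degrees

1. For each $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge w_{\min}/\mathrm{vol}(V)$, compute a vector $x$ that maximises $\langle x,\Delta^Hx\rangle/\langle x,(\Delta^G+sI)x\rangle$.
2. Evaluate the cut ratio of every sweep set of these vectors.

**Return:** the set with the least ratio

---

For each $s$, Step 5 of Lemma 3.1 and the optimality of $x$ bound the returned ratio by

$$\sqrt{2/s}\,\big(w_G(S)+s\,\mathrm{vol}(S)\big)\big/w_H(S)$$

for every $S$ with $w_H(S)>0$. Take an optimal $S$, and the value of $s$ between $w_G(S)/\mathrm{vol}(S)$ and twice this number. The returned ratio is then at most $3\sqrt{\Phi\,\mathrm{vol}(S)/w_H(S)}$. This bound stays finite when $H$ is disconnected.

## 4. Extremal Examples

In this section we prove the remaining optimality claims. In every example, self-loops are added where needed to equalise the degrees.

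### 4.1. Cycles with Antipodal Constraints

*Proof of Theorem 3.2(b).* Testing on a constant vector gives $g(0)\le f(0)=\widehat f(0)$. Fix $t\in(0,2]$, and let $m=\lfloor2/t\rfloor\ge1/t$. By monotone convergence we may replace $f$ by $f+\xi$, and so assume that $f>0$.

Let $G$ be the cycle on $\mathbb Z_{2\ell}$ with unit weights, where $\ell>m$. In $H$, join $j$ to $j+\ell$ with weight $t$ for $0\le j<m$, and with weight $2-mt$ for $j=m$. These edges have total weight $2$, and every non-trivial cut of $G$ has weight at least $2$. The set $\{0,\dots,\ell-1\}$ has ratio $1$, so $\Phi=1$.

Let $z$ be the unit vector proportional to $\sum_{j<m}(\mathbf 1_j-\mathbf 1_{j+\ell})$. Then $Az=tz$. Since $g\ge0$, the hypothesis implies that

$$g(t)\,\langle z,f(B)^{-1}z\rangle\le1.$$

In the Fourier basis, $z$ has squared mass $F_m(\phi)/\ell$ at each frequency $\phi=\pi k/\ell$ with $k$ odd, and none elsewhere, where

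$$F_m(\phi)=\frac{\sin^2(m\phi/2)}{m\sin^2(\phi/2)}.$$

For $0<\phi\le t$ we have $m\phi/2\le1$, so $F_m(\phi)\ge m\sin^21\ge0.7/t$. Using $1-\cos\phi\le\phi^2$, we obtain

$$\lim_{\ell\to\infty}\langle z,f(B)^{-1}z\rangle=\frac1\pi\int_0^\pi\frac{F_m(\phi)\,d\phi}{f(1-\cos\phi)}\ge\frac{0.7}{\pi t}\int_0^t\frac{d\phi}{f(\phi^2)}\ge\frac1{5\widehat f(t)}.\qquad\square$$

### 4.2. Nearly Equal Cuts

**Proposition 4.1.** *(a) For every $n\ge6$ and $\varepsilon\in(0,3/4]$, some pair with these parameters and equal degrees has $\lambda_2(\Delta^G)=\Omega(n^{-2})$ and satisfies*

$$\frac{\Phi^G_H}{\lambda_2(\Delta^G_H)}\ge1+\Omega\big(\sqrt{\varepsilon n}+\varepsilon n\big),\qquad\|A^{1/4}-B^{1/4}\|=\Omega(\sqrt\varepsilon).$$

*(b) Theorem 3.6(b) is false if $1/4$ is replaced by any $p\in(0,1/4)$.*

Hence the upper bound in Theorem 3.6(a) has the optimal order for each of the two terms defining $\eta$.

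*Proof.* (a) Let $\ell=n-2$, and choose $\delta\in(0,1]$ with $\varepsilon=1-(1+\delta)^{-2}$, so that $\delta\ge\varepsilon/2$. Both graphs contain the path on $\{0,\dots,\ell\}$ with unit weights. One more vertex $v$ is attached by an edge of weight $\delta$, to $0$ in $G$ and to $\ell$ in $H$. The two weights of a cut differ only if it separates $0$ from $\ell$, and such a cut contains an edge of the path. It follows that $\Phi^G_H=\Phi^H_G=1/(1+\delta)$, attained by $\{v,0\}$ and $\{v,\ell\}$.

Every $x$ satisfies $(x_j-x_0)^2\le\ell E_B$ on the path, and $\delta(x_v-x_0)^2\le E_B$. So $\|x-x_0\mathbf 1\|^2=O(\ell^2)E_B$, which gives $\lambda_2(\Delta^G)=\Omega(n^{-2})$.

Now take $x_j=-j/\sqrt\ell$ and $x_v=1/\sqrt\delta$. Since $\ell\ge4$,

$$\frac{E_A}{E_B}=\frac{1+\sqrt{\delta\ell}+\delta\ell/2}{1+\delta}\ge1+\frac{\sqrt{\delta\ell}}2+\frac{\delta\ell}8,$$

which is the first bound. For the second, use the orthonormal basis of normalised vertex indicators. The $(v,0)$ entry of $A-B$ is $\sqrt{\delta/(1+\delta)}$, while telescoping gives $\|A-B\|\le4\cdot2^{3/4}\|A^{1/4}-B^{1/4}\|$.

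(b) Let $G$ be the cycle of even length $n>10$ with unit weights, and let $K$ be the complete graph with weights $8/n^2$. Every non-trivial cut satisfies $w_K(S)\le2\le w_G(S)$, with equality for half of the cycle. So $H=(1-10/n)G+(10/n)K$ has $\Phi=1$ and $\varepsilon\le10/n$. We have $\lambda_2(A)\ge40/n^2$ and $\lambda_2(B)=1-\cos(2\pi/n)\le20/n^2$. By Weyl's inequality,

$$\|A^p-B^p\|\ge(40^p-20^p)\,n^{-2p},$$

which is not $O(n^{-1/2})$. $\square$

## 5. Conclusion

For graphs with equal degrees, we determined up to a constant factor which inequalities $g(\Phi\Delta^H)\preceq f(\Delta^G)$ hold for all pairs, when $g\ge0$ and $f\ge0$ is continuous and non-decreasing. The square root suggested by the classical Cheeger inequality is exactly the power of $\Delta^G$ at which a bound independent of $n$ stops being possible. For graphs with nearly equal cuts, we found the worst-case accuracy at which cut approximation implies spectral approximation.

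Two questions remain open. One is to close the factor $20$ in Theorem 3.2. The other is to determine for which functions, beyond the operator monotone ones, the path is exactly extremal.

## A. Omitted Details from Section 3

*Proof of Theorem 3.6(b).* Assume that $\varepsilon>0$, and put $W=A-B$.

**Step 1.** Lemma 3.7 gives

$$|\langle x,Wx\rangle|\le2\theta(E_A+E_B)+\frac{2\varepsilon}{\theta}N$$

for $0<\theta<1$, and this bound is trivial for $\theta\ge1$. For every $s>0$, the AM–GM inequality gives $N\le(E_B+s\langle x,x\rangle)/\sqrt{2s}$. Choosing $\theta=\sqrt\varepsilon\,s^{-1/4}$, we obtain

$$\pm W\preceq4\sqrt\varepsilon\,s^{-1/4}(A+B+sI)\quad\text{for all }s>0.\tag{13}$$

**Step 2.** Both $A$ and $B$ vanish on $\ker(A+B)$, so we work on its orthogonal complement. There $M_t=(1-t)B+tA$ is positive definite for $0<t<1$. With $\mu=\min\{t,1-t\}$ we have $A+B\preceq M_t/\mu$. Applying (13) with $s/\mu$ in place of $s$ gives

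$$\pm W\preceq\beta_t\,s^{-1/4}(M_t+sI),\qquad\beta_t=4\sqrt\varepsilon\,\mu^{-3/4}.\tag{14}$$

**Step 3.** Fix $t$. For $j\in\mathbb Z$, let $P_j$ be the spectral projection of $M_t$ onto $[4^j,4^{j+1})$. Recall that $\pm W\preceq T$ implies $|\langle y,Wz\rangle|^2\le\langle y,Ty\rangle\langle z,Tz\rangle$. For $i\le j$, (14) with $s=4^i$ therefore gives

$$\|P_iWP_j\|\le\beta_t\,4^{-i/4}\sqrt{5\cdot4^i}\sqrt{5\cdot4^j}=5\beta_t\,4^{i/4+j/2}.$$

**Step 4.** Let $c_0=\sin(\pi/4)/\pi$. For positive definite $M$ we have $M^{1/4}=c_0\int_0^\infty s^{-3/4}M(M+sI)^{-1}ds$. Differentiating,

$$Z_t:=\frac d{dt}M_t^{1/4}=c_0\int_0^\infty s^{1/4}(M_t+sI)^{-1}W(M_t+sI)^{-1}\,ds.$$

For $i\le j$ we bound the first resolvent by $1/s$, and the second by $1/(4^j+s)$ on the range of $P_j$. This gives

$$\|P_iZ_tP_j\|\le\|P_iWP_j\|\cdot c_0\int_0^\infty\frac{s^{-3/4}\,ds}{4^j+s}=4^{-3j/4}\|P_iWP_j\|\le5\beta_t\,2^{-|i-j|/2}.$$

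The final bound also holds for $i>j$, since $Z_t$ is self-adjoint. As $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, the Schur test gives $\|Z_t\|\le30\beta_t$.

**Step 5.** The map $t\mapsto M_t^{1/4}$ is continuous on $[0,1]$. Therefore

$$\|A^{1/4}-B^{1/4}\|\le\int_0^1\|Z_t\|\,dt\le120\sqrt\varepsilon\int_0^1\min\{t,1-t\}^{-3/4}\,dt\le840\sqrt\varepsilon.\qquad\square$$
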